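\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,framed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UE}{\textrm{UE}}
\newcommand{\AoI}{\textsf{AoI}}
\newcommand{\MA}{\textsf{MA}}
\newcommand{\MMW}{\textsf{MMW}}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\cost}{\mathrm{Cost}}

\begin{document}

\title{Short Proofs of Age-of-Information Bounds\\ for Stationary and Adversarial Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the four bounds of Banerjee, Bhattacharjee and Sinha on the average Age of Information of $N$ users of a wireless downlink. The adversarial results concern one base station, binary channels, unit initial ages, and schedulers that do not see the current channel states. A pigeonhole argument about the smallest age shows that the Max-Age policy, with a fixed tie-breaking order, is $N^2$-competitive; the earlier analysis gave $2N^2$. A one-step recursion for the sorted ages gives the lower bound $(N+1)/2$ for all online policies, which contains both earlier lower bounds. For stationary erasure channels, the converse follows from one tangent-line inequality, and the factor $2$ for identical users with i.i.d.\ uniform mobility follows by symmetry. We also show that $N^2$ is the best competitive ratio of any deterministic policy, whereas uniformly random scheduling is $(2N-1)$-competitive against an oblivious adversary.
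\end{abstract}

\section{Introduction and Related work}
\IEEEPARstart{T}{he} Age of Information (AoI) of a receiver tells how old its most recent update is \cite{kaul}. When many User Equipments (UEs) share unreliable links from a few Base Stations (BSs), the scheduler decides whose information is allowed to grow stale. Banerjee, Bhattacharjee and Sinha \cite{bbs} studied how well this decision can be made, for stationary channels with mobile UEs and for channels set by an adversary. Their main results are a converse and an achievability theorem in each model. This paper gives simpler proofs of all four.

The stationary converse extends a single-cell bound of Kadota \emph{et al.}\ \cite[Theorem 6]{kadota}; see \cite{km} for a version with random arrivals. The proofs in \cite{bbs,kadota} bound the age almost surely, by the Cauchy--Schwarz inequality and the strong law of large numbers, and return to expectations through Fatou's lemma. The achievability proof in \cite{bbs} evaluates a Lyapunov drift by integrating a binomial expansion.

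In the adversarial model, \cite{bbs} shows that the Max-Age policy is $2N^2$-competitive. The proof writes every age in terms of the intervals between deliveries and estimates the resulting quadratic form. Bhattacharjee and Sinha \cite{bs} adapt this computation to the maximum age of mobile UEs. Mandal \emph{et al.}\ \cite{mandal} obtain smaller ratios for two and three UEs when the current channel states are known. Without that knowledge, the bound they report, from \cite{bbs} and from its sequel \cite{sb}, is still $2N^2$.\footnote{We rely on \cite{mandal} for this account of \cite{sb}, and have not compared our proofs with the text of \cite{sb}.} The lower bound in \cite{bbs} is $\frac N2+\frac1{2N}$, which a separate argument raises to $\frac32$ for $N=2$. Narrowing the gap between the upper and lower bounds is left there as future work.

\subsection*{Our contributions:}
\begin{itemize}
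\item For stationary channels, we prove the converse \cite[Theorem 1]{bbs} without any probabilistic limit theorem. We prove the factor $2$ for identical UEs with i.i.d.\ uniform mobility \cite[Theorem 2]{bbs} without computing a distribution.
\item For adversarial channels, with one BS, unit initial ages and a fixed tie-breaking order, we prove \cite[Theorem 3]{bbs} by counting alone. The ratio improves from $2N^2$ to $N^2$.
\item In the same model, one recursion gives the lower bound $(N+1)/2$, and hence both parts of \cite[Theorem 5]{bbs}.
\item As a supplement, we account for the gap. The best deterministic ratio is exactly $N^2$, and the best randomized ratio against an oblivious adversary is $\Theta(N)$.
\end{itemize}
Sections \ref{stationary} and \ref{adversarial} present the two models and the theorems. A discussion after each theorem says which ideas are inherited and which steps are no longer needed. Section \ref{conclusion} lists open questions. The Appendix contains the proofs, none of which invokes a result from the literature.

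\section{AoI in Stationary Environments}\label{stationary}
We first recall the model of \cite{bbs}.

\paragraph{Channel model}
There are $N$ UEs and $M$ disjoint cells, each with one BS. In every slot, each BS may send a fresh update to one UE in its cell. A transmission to $\UE_i$ succeeds with probability $p_i>0$, independently of the past and of the current positions and decisions. A successful transmission is called a \emph{delivery}.

\paragraph{Mobility model}
The UEs move among the cells according to independent stationary ergodic processes. We write $g$ for the expected number of non-empty cells in a slot, so that $1\le g\le\min\{M,N\}$. The mobility is \emph{i.i.d.\ uniform} if every UE picks a uniformly random cell in every slot, independently of the past and of the other UEs.

\paragraph{System states}
The age of $\UE_i$ starts at $h_i(1)=1$ and evolves as
\begin{equation}\label{age}
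h_i(t+1)=\begin{cases}1,&\text{if $\UE_i$ has a delivery in slot $t$,}\\ h_i(t)+1,&\text{otherwise.}\end{cases}
\end{equation}
Let $H(t)=\sum_i h_i(t)$. Given a horizon $T$, cut the slots $1,\dots,T$ after each delivery to $\UE_i$, and call the non-empty pieces the \emph{runs} of $\UE_i$. On a run of length $\ell$, the age $h_i$ takes the values $1,2,\dots,\ell$.

\paragraph{Policy space and performance metric}
For a causal, possibly randomized, policy $\pi$, put
\[
\AoI^\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\E^\pi H(t),
\]
and let $\AoI^*$ be the infimum over all such policies.

\subsection{Converse and Achievability}
\begin{framed}
\begin{theorem}[Converse]\label{t1}
In the stationary model,
\[
\AoI^*\ge\frac1{2Ng}\bigg(\sum_{i=1}^N\frac1{\sqrt{p_i}}\bigg)^2+\frac12 .
\]
In particular, the bound holds with $\min\{M,N\}$ in place of $g$.
\end{theorem}
\end{framed}
The proof is in Appendix \ref{p1}.

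\paragraph*{Discussion}
As in \cite{kadota,bbs}, we split time into runs and count transmissions. Those proofs arrive at the reciprocal of the random number of deliveries, which they handle by almost sure limits. We bound the cost of a run by a tangent line instead. The resulting bound is \emph{linear} in the number of deliveries, so its expectation can be taken at once. This is an elementary case of the familiar Lagrangian device of charging a price for service \cite{whittle}. It replaces the uses in \cite{bbs} of Jensen's inequality, the Cauchy--Schwarz inequality, the strong law, the ergodic theorem and Fatou's lemma.

\paragraph*{The policy $\MMW$}
Under the Multi-cell Max-Weight policy of \cite{bbs}, each BS with a non-empty cell transmits to a UE that maximizes $p_ih_i^2(t)$ in that cell.

\begin{framed}
\begin{theorem}[Achievability]\label{t2}
If $p_i=p$ for all $i$ and the mobility is i.i.d.\ uniform, then
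\[
\AoI^{\MMW}\le\frac N{pg}\le 2\,\AoI^*-1 .
\]
\end{theorem}
\end{framed}
The proof is in Appendix \ref{p2}.

\paragraph*{Discussion}
We keep from \cite{bbs} the comparison of the largest age in a cell with the mean age there. One then needs the expected reciprocal of the population of a given UE's cell. These $N$ reciprocals add up to the number of non-empty cells, so each has mean $g/N$. Neither the binomial calculation nor a formula for $g$ is required.

\section{AoI in Non-Stationary Environments}\label{adversarial}
\paragraph*{Channel model}
A single BS serves $N$ UEs. An input $\bm\sigma$ of length $T$ labels the channel of every UE in every slot as \textsf{Good} or \textsf{Bad}. The BS transmits to one UE per slot, and a delivery occurs exactly when that UE's channel is \textsf{Good}. The ages start at $1$ and follow \eqref{age}. An \emph{online} policy may use the past, but not the current or future channel states. Allowing it to idle would change nothing, since a transmission whose outcome is ignored increases no age.

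\paragraph*{Performance metric}
The cost of a schedule is $\sum_{t=1}^TH(t)$. Let $\OPT(\bm\sigma)$ be the least cost of a schedule chosen with full knowledge of $\bm\sigma$. The competitive ratio of an online policy $\mathcal A$ is
\[
\eta^{\mathcal A}=\sup_{\bm\sigma}\frac{\cost^{\mathcal A}(\bm\sigma)}{\OPT(\bm\sigma)},
\]
where $\bm\sigma$ ranges over all finite inputs. For a randomized policy, the numerator is the expected cost on the fixed input $\bm\sigma$; that is, the adversary is oblivious.

\paragraph*{The policy $\MA$}
The Max-Age policy transmits to an oldest UE, with ties broken in a fixed order.\footnote{This rule is explicit in \cite{bs}, and implicit in the description of $\MA$ in \cite{bbs} as a persistent round robin. Some such rule is necessary. If $N=2$ and the BS alternates between tied UEs, the adversary can block every transmission. The cost is then $T(T+1)$, while $\OPT=O(T)$.}

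\begin{framed}
\begin{theorem}[Achievability]\label{t3}
In the adversarial model above, $\eta^{\MA}\le N^2$.
\end{theorem}
\end{framed}
The proof is in Appendix \ref{p3}.

\paragraph*{Discussion}
We use two known facts about $\MA$: it stays with a UE until it succeeds \cite{bbs}, and it does not deliver twice to one UE while another waits \cite{bbs,bs}. What changes is the accounting. We compare both costs with the \emph{smallest} age $m(t)$ under $\MA$. The first fact gives $\sum_t m(t)\le\OPT(\bm\sigma)$. The second gives $\sum_t h_i(t)\le N\sum_t m(t)$ for every $i$, by the pigeonhole principle. The formula for the age vector, the sums of squared interval lengths and the estimate of their cross terms all disappear.

\subsection{A Lower bound for all online policies}
\begin{framed}
\begin{theorem}[Converse]\label{t4}
In the adversarial model, every online policy $\mathcal A$, deterministic or randomized, has $\eta^{\mathcal A}\ge(N+1)/2$.
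\end{theorem}
\end{framed}
The proof is in Appendix \ref{p4}.

\paragraph*{Discussion}
The bound is at least $\frac N2+\frac1{2N}$ for every $N$, and it equals $\frac32$ for $N=2$. The random input is that of \cite{bbs}, and averaging over it is the easy direction of Yao's principle \cite{yao}. The analysis in \cite{bbs} needs the stationary converse, two renewal-reward computations and a separate proposition for $N=2$. We need only follow the $k$th smallest age through one slot. The same estimate of the online cost could also be deduced from the optimality of the greedy policy in symmetric networks \cite[Theorem 5]{kadota}, which is proved by stochastic dominance.

\subsection{Sharpness of the bounds}
The next result is not used in the four proofs. It shows that Theorem \ref{t3} is exact, and that Theorem \ref{t4} has the right order for randomized policies.

\begin{framed}
\begin{proposition}\label{sharp}
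In the adversarial model with $N\ge2$:
\begin{enumerate}
\item[(a)] Every deterministic online policy has competitive ratio at least $N^2$.
\item[(b)] The policy that picks a UE uniformly and independently in each slot has competitive ratio at most $2N-1$ against an oblivious adversary.
\end{enumerate}
\end{proposition}
\end{framed}
The proof is in Appendix \ref{p5}. The adversary that blocks whichever UE is scheduled appears in the discussion of throughput in \cite{bbs}, and in the work of Banerjee and Ulukus \cite{bu}, who also study random scheduling against a jammer with a limited budget. For (a), we interrupt this adversary periodically and use the \textsf{MA-CSIT} policy of \cite{mandal} as the offline schedule.

\section{Conclusion and Future Work}\label{conclusion}
Each of the four bounds of \cite{bbs} follows from one elementary observation: a tangent line, a symmetry, a pigeonhole count, or a recursion for the sorted ages. In the single-cell adversarial model, Max-Age has the best competitive ratio among deterministic policies. The best randomized ratio against an oblivious adversary lies between $(N+1)/2$ and $2N-1$, and we have not determined it. We also leave open the question, raised in \cite{bbs}, of how the ratio depends on a window of channel predictions.

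\section{Appendix}

\subsection{Proof of Theorem \ref{t1}}\label{p1}
\begin{IEEEproof}
Fix a policy, and let $D_i$ be the number of deliveries to $\UE_i$ in slots $1,\dots,T$. On a run of length $\ell$, the sum of $h_i(t)-\frac12$ is $\ell^2/2$, which is at least $c\ell-c^2/2$ for every real $c$. There are at most $D_i+1$ runs, so
\begin{equation}\label{tangent}
\sum_{t=1}^T\Big(h_i(t)-\frac12\Big)\ge cT-\frac{c^2}2(D_i+1).
\end{equation}
The expected number of transmissions to $\UE_i$ is $\E D_i/p_i$. Each slot has at most one transmission per non-empty cell, so $\sum_i\E D_i/p_i\le gT$.

Put $S=\sum_i1/\sqrt{p_i}$. Apply \eqref{tangent} to $\UE_i$ with $c=S/(g\sqrt{p_i})$, sum over $i$, and take expectations:
\begin{align*}
\sum_{t=1}^T\E H(t)-\frac{NT}2
&\ge\frac{S^2T}g-\frac{S^2}{2g^2}\sum_i\frac{\E D_i+1}{p_i}\\
&\ge\frac{S^2T}{2g}-\frac{S^2}{2g^2}\sum_i\frac1{p_i}.
\end{align*}
Divide by $NT$ and let $T\to\infty$.
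\end{IEEEproof}

\subsection{Proof of Theorem \ref{t2}}\label{p2}
\begin{IEEEproof}
Let $n_i$ be the number of UEs in the cell of $\UE_i$ in slot $t$, including $\UE_i$ itself. Then $\sum_i1/n_i$ is the number of non-empty cells, so $\E(1/n_i)=g/N$ by symmetry.

Since all $p_i$ are equal, $\MMW$ picks an oldest UE in each non-empty cell, and its age is at least the mean age in that cell. The scheduled ages therefore total at least $\sum_ih_i(t)/n_i$. As $n_i$ is independent of $h_i(t)$, \eqref{age} gives
\begin{align*}
\E H(t+1)&\le N+\E H(t)-p\sum_i\E\frac{h_i(t)}{n_i}\\
&=N+\Big(1-\frac{pg}N\Big)\E H(t).
\end{align*}
Because $H(1)=N$ and $pg\le N$, induction gives $\E H(t)\le N^2/(pg)$ for all $t$. Thus $\AoI^{\MMW}\le N/(pg)$, while Theorem \ref{t1} reads $\AoI^*\ge N/(2pg)+\frac12$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t3}}\label{p3}
\begin{IEEEproof}
Let $h_i(t)$ be the ages under $\MA$, and let $m(t)=\min_ih_i(t)$. This quantity returns to $1$ after a delivery and otherwise grows by $1$.

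The $m(t)-1$ transmissions just before slot $t$ all failed. They went to the same UE, because a failure preserves the order of the ages. That UE's channel was \textsf{Bad} in all these slots, so its age at time $t$ is at least $m(t)$ under every schedule. (If $m(t)=1$, any UE will do.) Hence
\begin{equation}\label{optm}
\sum_{t=1}^Tm(t)\le\OPT(\bm\sigma).
\end{equation}

Now consider a run of $\UE_i$. Another UE that has a delivery in this run is strictly younger than $\UE_i$ for the rest of the run, and so is not scheduled in it again. After the first slot of the run, $m$ therefore returns to $1$ at most $N-1$ times, and so it takes each positive integer value at most $N$ times on the run. Counting with multiplicity, the $k$th smallest value of $m$ on the run is thus at least $k/N$, whereas the $k$th smallest value of $h_i$ is $k$. Summing over $k$ and over the runs,
\[
\sum_{t=1}^Th_i(t)\le N\sum_{t=1}^Tm(t).
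\]
Sum over the $N$ UEs and apply \eqref{optm}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t4}}\label{p4}
\begin{IEEEproof}
In each slot, independently, make one uniformly random channel \textsf{Good} and the others \textsf{Bad}. The offline schedule that always uses the \textsf{Good} channel has $\E h_i(t+1)=1+(1-\frac1N)\E h_i(t)$, so $\E h_i(t)\le N$ by induction. Hence $\E\,\OPT(\bm\sigma)\le N^2T$.

Let $a_1(t)\le\dots\le a_N(t)$ be the sorted ages under $\mathcal A$, and put $a_0(t)=0$. Whatever the past and the choice of $\mathcal A$, slot $t$ has a delivery with probability $1/N$. Without a delivery, $a_k(t+1)=a_k(t)+1$. With one, $a_k(t+1)\ge a_{k-1}(t)+1$, because only one age is reset. So
\[
\E a_k(t+1)\ge1+\Big(1-\frac1N\Big)\E a_k(t)+\frac1N\E a_{k-1}(t).
\]
Put $x_k=\liminf_{t}\E a_k(t)$. Taking lower limits gives $x_k\ge N+x_{k-1}$, which also holds trivially if $x_k=\infty$. Thus $x_k\ge kN$. Finally, average the inequality $\cost^{\mathcal A}(\bm\sigma)\le\eta^{\mathcal A}\,\OPT(\bm\sigma)$ over the input, divide by $T$, and let $T\to\infty$:
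\[
\eta^{\mathcal A}N^2\ge\sum_{k=1}^Nx_k\ge\frac{N^2(N+1)}2 .
\]
This is the claimed bound.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{sharp}}\label{p5}
\begin{IEEEproof}
(a) Take $K$ frames of $L$ slots each. In the last slot of a frame, all channels are \textsf{Good}. In every other slot, only the channel chosen by the policy $\mathcal A$ is \textsf{Bad}. Since $\mathcal A$ is deterministic, this defines a fixed input $\bm\sigma$, on which $\mathcal A$ makes $K$ deliveries. Inequality \eqref{tangent} holds for any pattern of deliveries. Summing it over the UEs with $c=NL$ gives
\[
\cost^{\mathcal A}(\bm\sigma)\ge\tfrac12N^2L^2(K-N).
\]

Offline, always serve an oldest UE among those with a \textsf{Good} channel. Let $a_k(t)$ now be the sorted ages of this schedule, with $a_0(t)=0$. Every slot resets one of the two largest ages. So for $1\le k<N$ we have $a_k(t+1)=a_{k-1}(t)+1$, and hence $a_k(t)\le k$. The last slot of a frame resets the largest age, so every frame starts with $a_N\le N$. In the $s$th slot of a frame, the ages therefore total at most $N^2+s-1$. Consequently $\OPT(\bm\sigma)\le K(N^2L+L^2/2)$, and for $K>N$,
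\[
\eta^{\mathcal A}\ge N^2\,\frac{1-N/K}{1+2N^2/L}.
\]
Let $K,L\to\infty$.

(b) Fix $\bm\sigma$ and $i$. Cut the slots $1,\dots,T$ after each slot in which the channel of $\UE_i$ is \textsf{Good}, and let $\ell_1,\ell_2,\dots$ be the lengths of the pieces. Under any schedule, $h_i$ is at least $k$ in the $k$th slot of a piece, so
\begin{equation}\label{pieces}
\sum_{t=1}^Th_i(t)\ge\frac T2+\frac12\sum_j\ell_j^2 .
\end{equation}
Under the random policy, each cut is a delivery with probability $1/N$, independently. Pieces $j$ and $k$ thus lie in the same run with probability $q^{|j-k|}$, where $q=1-1/N$. A run of length $\ell$ costs $(\ell+\ell^2)/2$, so
\begin{align*}
\E\sum_{t=1}^Th_i(t)&=\frac T2+\frac12\sum_{j,k}q^{|j-k|}\ell_j\ell_k\\
&\le\frac T2+\frac{2N-1}2\sum_j\ell_j^2 .
\end{align*}
Here we used $2\ell_j\ell_k\le\ell_j^2+\ell_k^2$ and $\sum_{d\in\mathbb Z}q^{|d|}=2N-1$. Compare with \eqref{pieces} for an optimal schedule, and sum over $i$.
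\end{IEEEproof}

\end{document}
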